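# One Confirmation-Biased Link Makes Global Convergence of Three-Topic Opinion Dynamics Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when multidimensional Friedkin–Johnsen dynamics with confirmation bias converge to one steady state from every initial condition. We prove that no algorithm decides this question. This holds with three topics, a static directed peer network, any prescribed common rational susceptibility in $(0,1)$, and a single state-dependent link from one source to one agent. Under the bounded-confidence rule the problem is $\Pi^0_2$-hard, although the update consists of two affine contractions with the same linear part. Under a continuous saturated affine rule, whose slope is part of the input, the problem is undecidable and the settling time has no computable bound. The source in the hard instances holds the opinion $(1,1,0)$. If it holds $(1,1,1)$, the one-link problem is solvable in polynomial time. We also prove that global stability is undecidable for a stable discrete-time linear system in feedback with one relay, or one saturation, with a constant offset.

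## I. Introduction

People tend to give more weight to information that agrees with their beliefs. When beliefs concern several topics, agreement on one topic can determine how much influence a source has on another. A basic question about any model of this *confirmation bias* is whether its long-run outcome is independent of the initial opinions.

In the Friedkin–Johnsen (FJ) model [1], linear algebra answers this question. In the Hegselmann–Krause (HK) model [2], the interaction graph depends on the opinions and the behavior is much richer. Heterogeneous HK dynamics need not converge [3], [4], and general influence systems with state-dependent graphs can simulate Turing machines [5].

Mao, Bolouki, and Akyol [6] proposed an intermediate model, in which the peer graph is static and only the weights of information sources depend on the state. Abedinzadeh and Akyol [7] extended it to coupled topics and proved global convergence under a contraction condition. Their theorem covers neither steep continuous bias nor the bounded-confidence rule, for which they observed periodic orbits in an example where one agent listens to the source. This leaves the problem of finding an exact convergence criterion. We show that no algorithmic criterion exists, even when a single weight in the model depends on the state.

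The closest earlier results come from the complexity theory of control. Global convergence is undecidable for piecewise affine maps with arbitrarily many pieces [8] and for linear systems with a saturation in every coordinate [9]. Termination is undecidable for integer programs with two linear branches and a polyhedral loop condition [10]. For systems with one scalar nonlinearity, entering multiplicatively, Blondel and Tsitsiklis proved that stability is NP-hard [11]. In the opposite direction, typical piecewise contractions are asymptotically periodic in the settings of [12], [13].

Our setting combines three restrictions: i) there is one scalar nonlinearity and no other test on the state; ii) the linear part is fixed and may have arbitrarily small norm; and iii) all real initial states must be handled, including those that encode no computation. To our knowledge, undecidability was not known under these restrictions. The contributions are as follows:

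- We prove that global convergence with three topics and one link is $\Pi^0_2$-hard under the bounded-confidence rule and undecidable under the saturated affine rule (Theorem 1).
- For the first rule, we obtain one fixed network on which convergence from a given rational state is undecidable. For the second, we show that settling times have no computable bound (Corollaries 1 and 2).
- We prove the same hardness for a stable linear plant in feedback with one offset relay or saturation (Theorem 2).
- We give a polynomial-time test for one-link systems whose source holds the opinion $1$ on every topic (Theorem 3).

Several ideas in the proofs have precedents. Delay lines are used in [14], [15] to fold a network into one nonlinear node, with an external clock assigning the time slots. Storing integers as time intervals, and comparing clocks of different rates, appear in work on hybrid automata and spiking neurons [16], [17]. Our encoding of Turing tapes is standard [9], [18]. The two new steps are a time-invariant multiplexer that, from every initial state, either synchronizes or shuts down, and a timer that can run arbitrarily long but never forever.

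Section II fixes notation, and Section III describes the model. Section IV states the results, and Section V concludes. The theorems are proved in the appendices.

## II. Preliminaries

Let $\mathbb I=[0,1]$. We write $\mathbf x(i)$ for an entry of a vector, $\mathbf x[t]$ for its value at time $t$, and $\mathbf e_1$ for the first unit vector. Inequalities and absolute values are entrywise, and $F^\pm=\max\{\pm F,0\}$. The *step* and the *ramp* are

$$
\varphi_0(z)=\begin{cases}1,&z\ge0,\\0,&z<0,\end{cases}
\qquad
\varphi_1(z)=\min\{1,\max\{0,1+z\}\}.
$$

All problem data are rational. A problem is $\Pi^0_2$-hard if every problem of the form $\forall a\,\exists b\,R$, with $R$ decidable, has a computable many-one reduction to it. Neither the yes-instances nor the no-instances of such a problem are recursively enumerable.

A *FRACTRAN program* is a list $r_1,\dots,r_J$ of positive rationals, which may be assumed distinct. One step replaces a positive integer $N$ by $r_jN$, for the first $j$ that makes this an integer. The program halts if there is no such $j$. We use two published results.

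**Fact 1.** Deciding whether a FRACTRAN program halts from every positive integer is $\Pi^0_2$-complete [19]. There is a fixed program for which halting from a given integer is undecidable [20].

**Fact 2** (Hooper [21]; see also [9]). It is undecidable whether a Turing machine halts from every configuration, where the state and the contents of the two-way infinite tape are arbitrary.

## III. Opinion Dynamics Model

There are $n$ agents $\mathrm v_1,\dots,\mathrm v_n$, $q$ topics, and one source with opinion $\mathbf y\in\mathbb I^q$. The expressed and innate opinions on topic $l$ are $\mathbf x_l,\mathbf s_l\in\mathbb I^n$. They are stacked into $\mathbf x,\mathbf s\in\mathbb I^{nq}$. We consider the case of the model in [7] in which the source acts only on topic 1 of agent $\mathrm v_1$:

$$
\mathbf x[t+1]=(I-A)\mathbf s+AW\mathbf x[t]+\alpha_1(1)\,b(\mathbf x[t])\,\bigl(\mathbf y(1)-\mathbf s_1(1)\bigr)\mathbf e_1. \tag{1}
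$$

1. The diagonal matrix $A$ holds the *susceptibilities* $\alpha_l(i)$.
2. The *social matrix* is $W=[\Lambda_{l,j}W_j]_{l,j=1}^q$. Here $W_j$ is the peer matrix of topic $j$, and the coupling matrices $\Lambda_{l,j}$ are nonnegative and diagonal.
3. The *mismatch* is $\beta(\mathbf x)=\mathbf c^\top|H\mathbf x-\mathbf y|$, where $H\mathbf x\in\mathbb I^q$ is the opinion of $\mathrm v_1$, $\mathbf c\ge\mathbf 0$, and $\mathbf 1^\top\mathbf c=1$.
4. The *source weight*, with parameters $p,\varepsilon,\Delta>0$, is

$$
b(\mathbf x)=p\,\varphi\!\left(\frac{\varepsilon-\beta(\mathbf x)}{\Delta}\right).
$$

The choice $\varphi=\varphi_0$ is the *bounded-confidence rule* of [7]. The choice $\varphi=\varphi_1$ is the *saturated affine rule*: it is the affine rule $\Omega-\Gamma\beta$ of [7], with $\Gamma=p/\Delta$ and $\Omega=p+\Gamma\varepsilon$, clipped to $[0,p]$. We make the following assumptions throughout.

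**Assumption 1.** Each $W_j$ is row-stochastic, and $\sum_j\Lambda_{l,j}=I$ for every $l$.

**Assumption 2.** All susceptibilities lie in $[0,1)$, and $\alpha_1(1)(1+p)\le1$.

Each new opinion is then a convex combination of numbers in $\mathbb I$. Thus $\mathbb I^{nq}$ is invariant, and it remains so if $b(\mathbf x[t])$ is replaced by arbitrary values in $[0,p]$.

We call (1) *globally convergent* if it has a fixed point to which every trajectory in $\mathbb I^{nq}$ converges. This is the property that [7, Theorem 1] derives from contraction.

## IV. Convergence Analysis

### A. Undecidability With One Link

Fix a rational $\alpha\in(0,1)$. Let $\mathcal C_\alpha$ be the class of systems (1) with

$$
q=3,\quad A=\alpha I,\quad \mathbf s=\mathbf 0,\quad \mathbf y=(1,1,0)^\top,\quad \mathbf c=(0,\tfrac12,\tfrac12)^\top,\quad p=\frac{1-\alpha}{\alpha},
$$

and $\varepsilon+\Delta<\frac12$. An instance is specified by $n$, the peer and coupling matrices, $\varepsilon$, and $\Delta$. Since $\beta(\mathbf x)\ge(1-\|\mathbf x\|_\infty)/2$,

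$$
\|\mathbf x[t]\|_\infty<1-2\varepsilon-2\Delta\ \Longrightarrow\ \mathbf x[t+1]=\alpha W\mathbf x[t]. \tag{2}
$$

Hence $\mathbf 0$ is always a locally exponentially stable fixed point.

**Theorem 1.** *For every rational $\alpha\in(0,1)$, deciding global convergence in $\mathcal C_\alpha$ is*

1. *$\Pi^0_2$-hard under the bounded-confidence rule;*
2. *undecidable under the saturated affine rule.*

*Both statements hold for instances in which every trajectory either converges to $\mathbf 0$ or has $\liminf_t\mathbf x_1[t](1)=0$ and $\mathbf x_1[t](1)\ge1-\alpha$ infinitely often.*

**Remark 1.** Under the bounded-confidence rule, a system in $\mathcal C_\alpha$ consists of two affine $\alpha$-contractions that differ by a translation and are separated by one hyperplane. Part 1 implies that no family of finite, machine-checkable certificates characterizes global convergence of such systems, or its failure. In particular, every sound and effective hierarchy of Lyapunov tests misses some convergent instance.

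**Corollary 1.** *Under the bounded-confidence rule, $\mathcal C_\alpha$ contains a fixed system for which it is undecidable whether the trajectory from a given rational state converges.*

*Proof.* Apply the construction of Appendix C to the fixed program of Fact 1. For each input $N$, it computes a rational state whose trajectory converges exactly when the program halts from $N$. ∎

Define the *settling time* as the least $t_*$ such that $\|\mathbf x[t]\|_\infty<1-\alpha$ for all $t\ge t_*$ and all initial states.

**Corollary 2.** *Under the saturated affine rule, each globally convergent system in $\mathcal C_\alpha$ has a finite settling time. No computable function of the instance bounds it.*

*Proof.* The ball in (2) is invariant and relatively open, and the update is continuous. By compactness, global convergence holds exactly when some iterate maps the whole cube into that ball. This gives finiteness. For each iterate the inclusion is decidable by linear real arithmetic, so the convergent instances are recursively enumerable.

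Suppose that a computable bound $t_1$ existed. An instance from Theorem 1 would then fail to be globally convergent exactly when $\|\mathbf x[t]\|_\infty\ge1-\alpha$ for some $t\ge t_1$ and some initial state. This is also decidable for each $t$. Running both searches would decide global convergence, contrary to Theorem 1. ∎

**Example 1.** Apply the bounded-confidence construction to the program with the single fraction $2$. The resulting system has nonconvergent trajectories. By Lemmas 2 and 3 below, the source weight along each of them has an arithmetic subsequence of times on which the gaps between nonzero values grow geometrically. None of these trajectories is therefore asymptotically periodic. The system fails to converge globally although its only periodic orbit is the stable fixed point.

### B. Feedback Loops With One Nonlinearity

The construction passes through the feedback loop

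$$
\mathbf w[t+1]=F\mathbf w[t]+\mathbf g\,u[t],\qquad u[t]=\varphi\bigl(\mathbf w[t](1)-\theta\bigr), \tag{3}
$$

where $\mathbf w\in\mathbb R^d$ and $\theta>1$. The dimension $d$ is part of the input.

**Theorem 2.** *Fix a rational $\gamma\in(0,1)$. For loops (3) with $\|F\|_\infty\le\gamma$, deciding global asymptotic stability of the origin is $\Pi^0_2$-hard if $\varphi=\varphi_0$. It is undecidable if $\varphi=\varphi_1$, even for nilpotent $F$.*

**Remark 2.** The function $2\varphi_0-1$ is an ideal relay, and $2\varphi_1(z)-1=\operatorname{sat}(2z+1)$. After a translation of the state, (3) is thus a single-input, single-output relay or saturation loop with a constant offset.

### C. A Tractable Case

The source in Theorem 1 takes opposite positions on two topics. Changing one coordinate of its opinion removes the difficulty.

**Theorem 3.** *If $\mathbf y=\mathbf 1$, then global convergence of (1) is decidable in polynomial time, for both rules and any number of topics.*

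## V. Conclusion

With three topics and one confirmation-biased link, global convergence cannot be decided, however strongly the agents are attached to their innate opinions. The contraction condition of [7] therefore cannot be sharpened to an exact algorithmic test that covers the bounded-confidence rule or all Lipschitz piecewise linear rules.

These are worst-case results. The networks are large and directed, their weights are tuned exactly, and the continuous rule is steep. We make no claim about typical or perturbed networks. Our arguments leave open the one-link problem with one or two topics and a general source opinion, as well as the problem on undirected networks.

## Appendix A: Multiplexing Through One Nonlinearity

Let $\chi$ be a monic rational polynomial whose roots are simple, nonzero, and of modulus at most $1/2$. We take $\chi=1$ when $\varphi=\varphi_1$. A real sequence $e[\tau]$ is a *transient* if, for all large $\tau$, it is a fixed linear combination of the sequences $\zeta^\tau$ with $\chi(\zeta)=0$. Equivalently, it eventually satisfies the recurrence with characteristic polynomial $\chi$. Transients tend to zero and are closed under shifts and linear combinations. For $\chi=1$ they eventually vanish.

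A *guarded circuit* has units $i=5,\dots,L$, with rational biases $a_i$ and rational transient kernels $G_{ij}$ for $i\ne j$. We require $G_{ij}(0)=0$ for $j>i$. Each kernel is specified by finitely many values followed by the recurrence. A *run* is a solution of

$$
v_i[\tau]=\varphi\Bigl(a_i+\sum_{j\ne i}\sum_{k\ge0}G_{ij}(k)v_j[\tau-k]+e_i[\tau]\Bigr),\qquad\tau\ge0, \tag{4}
$$

where the $e_i$ are arbitrary transients. Its *past* consists of arbitrary values $v_i[\tau]\in\mathbb I$ for $\tau<0$, finitely many of them nonzero. Unit $L$ is the *guard*. A run is *exact* if all $e_i$ vanish, and *immortal* if $v_L[\tau]=1$ for all $\tau\ge-1$.

We give each unit a time slot, and reserve slots $1,\dots,4$ for four *markers*. Set

$$
T=7^{L+1},\qquad S=\{7,7^2,\dots,7^L\}\subset\mathbb Z/T\mathbb Z.
$$

Two residues, or two times, are *compatible* if their difference lies in $S-S$ modulo $T$.

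**Lemma 1.** *The differences $7^i-7^j$, $i\ne j$, are distinct and nonzero modulo $T$. Every set of at least three pairwise compatible residues lies in $c+\sigma S$ for exactly one pair $(c,\sigma)\in(\mathbb Z/T\mathbb Z)\times\{1,-1\}$.*

*Proof.* Suppose $\sum_{i=1}^L n_i7^i\equiv0\pmod T$ with integers $|n_i|\le3$. The sum has modulus less than $T$, so it is zero. Uniqueness of balanced base-7 expansions gives $n_i=0$ for all $i$. This proves the first claim.

Translate the given set so that it contains $0$. Every other element is $7^i-7^j$ for a unique pair $(i,j)$ with $i\ne j$. If the elements with pairs $(i,j)$ and $(i',j')$ are compatible, the preceding observation forces $i=i'$ or $j=j'$. Otherwise the coefficients of their difference would have absolute sum four rather than at most two.

Distinct pairs that pairwise agree in a coordinate all agree in the same coordinate. Since there are at least two pairs, they share either $i$ or $j$, but not both. The set lies in $7^i-S$ in the first case and in $-7^j+S$ in the second. Every $c+\sigma S$ containing $0$ has one of these two forms, so the first claim gives uniqueness. ∎

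We call $(c,\sigma)$ the *alignment* of the set. A trajectory of (3) *dies* if $u[t]=0$ for all large $t$.

**Lemma 2.** *Consider a guarded circuit and a rational $\gamma\in(0,1)$. Suppose that every root of $\chi$ has modulus at most $\gamma^T/(2\deg\chi)$. One can compute a loop (3) with $\|F\|_\infty\le\gamma$ and $\mathbf g\ne\mathbf 0$, and with $F$ nilpotent if $\chi=1$, that has the following properties.*

*(a) If a trajectory does not die, then $u$ takes each of the values $0$ and $1$ infinitely often. Moreover, for some $t_1$, the values $v_i[\tau]=u[t_1+\tau T+7^i]$, $i\ge5$, form an immortal run.*

*(b) The past of an exact run determines an explicit finite input sequence in $\mathbb I$. Applied in open loop from $\mathbf w=\mathbf 0$, it leads to a state whose closed-loop trajectory dies if and only if the run is not immortal.*

*Proof.* **Step 1: the impulse response.** For $i\ne j$, let $\ell_{ij}\in\{1,\dots,T-1\}$ be congruent to $7^i-7^j$. Define $h_0$ on the positive integers by

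$$
\begin{aligned}
h_0(kT+7^i-7^j)&=G_{ij}(k)&&(i,j\ge5,\ i\ne j),\\
h_0(\ell_{i1})&=a_i+1&&(i\ge5),\\
h_0(\ell_{iL})&=1&&(i\le4),
\end{aligned}
$$

and by $h_0=0$ elsewhere. Lemma 1 shows that these assignments do not conflict. Define the *supporting* and *forbidden* lags by

$$
\begin{aligned}
\mathcal B&=\{\ell_{ij}:i,j\le4,\ i\ne j\}\cup\{\ell_{ij}:i\ge5,\ j\le3\},\\
\mathcal F&=\{k:1\le k\le2T,\ (k\bmod T)\notin S-S\}.
\end{aligned}
$$

Then $|\mathcal B|=3L$. Compute a rational $C\ge1+\sum_k|h_0(k)|$, and put

$$
K=2C,\quad \delta=\frac1{6L},\quad M=\frac{3LK}{\delta},\quad \theta=3K+1,\quad h=h_0+K\mathbf 1_{\mathcal B}-M\mathbf 1_{\mathcal F}.
$$

**Step 2: realization.** For a large computable $k_0$, the sequence $h(1),h(2),\dots$ satisfies the recurrence with characteristic polynomial $\xi^{k_0}\chi(\xi^T)$. Let $d$ be its degree, let $F$ be its companion matrix with ones on the superdiagonal, and let $\mathbf g=(h(1),\dots,h(d))^\top$. Then $\mathbf e_1^\top F^{k-1}\mathbf g=h(k)$.

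Rescale coordinate $i$ by $\gamma^{1-i}$. This preserves the identity and turns the superdiagonal entries into $\gamma$. If $\rho$ is the largest modulus of a root of $\chi$, the last row has absolute sum at most

$$
\gamma\bigl((1+\rho\gamma^{-T})^{\deg\chi}-1\bigr)\le\gamma\bigl(\exp(1/2)-1\bigr)<\gamma.
$$

For $\chi=1$ that row is zero, and $F$ is nilpotent. With $u[t]=0$ for $t<0$, every trajectory satisfies

$$
u[t]=\varphi\Bigl(\sum_{k\ge1}h(k)u[t-k]+e[t]-\theta\Bigr),\qquad e[t]=\mathbf e_1^\top F^t\mathbf w[0]. \tag{5}
$$

Because $F^{k_0}\chi(F^T)=0$, each sequence $\tau\mapsto e[\tau T+r]$ is a transient.

**Step 3: synchronization.** Call $t$ a *spike* if $u[t]>0$, and a *strong spike* if $u[t]\ge\delta$. Choose $t_0$ such that $|e[t]|\le1$ for $t\ge t_0$. At a spike $t\ge t_0$, the argument of $\varphi$ exceeds $-1$, so

$$
K\sum_{\ell\in\mathcal B}u[t-\ell]-M\sum_{k\in\mathcal F}u[t-k]>3K-C=\tfrac52K.
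$$

Since $2+3L\delta=\frac52$ and $M\delta=3LK$, this has two consequences.

- **(S1)** At least three of the times $t-\ell$, $\ell\in\mathcal B$, are strong spikes. Choose three and call them the *supporters* of $t$. They lie in $(t-T,t)$ and have distinct residues.
- **(S2)** The time $t$ is compatible with every strong spike in $[t-2T,t)$.

Suppose that the trajectory does not die. By (S2), a spike $t\ge t_0+T$ and its supporters are pairwise compatible. They have an alignment, which the supporters alone determine.

Let $t'$ be the next spike. By (S1), $t'-t<T$. The supporters of $t$ and $t'$ therefore lie in an interval shorter than $2T$, and they are pairwise compatible by (S2). Lemma 1 shows that $t$ and $t'$ have the same alignment. Thus all late spikes lie in one set $c+\sigma S$. Restart the trajectory at a late time congruent to $c$. Then (5) holds with a new $e$, and all spikes lie in $\sigma S$.

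**Step 4: the case $\sigma=-1$ is impossible.** A late spike $t\equiv-7^i$ has a supporter congruent to some $-7^j$. The lag between them is $\ell_{ji}\in\mathcal B$, which forces $i\le4$. After another restart at a multiple of $T$, all spikes lie in the residues $-7^i$ with $i\le4$.

The function $h_0$ vanishes on all lags between these residues, and none of those lags is forbidden. Each of the four residues is reached from the others by exactly three supporting lags. At a spike, the argument in (5) is therefore at most $3K+e[t]-\theta=-1+e[t]$. For large $t$, this is negative when $\varphi=\varphi_0$ and equals $-1$ when $\varphi=\varphi_1$. In both cases $u[t]=0$, a contradiction.

**Step 5: the case $\sigma=1$.** Put $v_i[\tau]=u[\tau T+7^i]$ and $e_i[\tau]=e[\tau T+7^i]$ for $1\le i\le L$. Let $\bar v_j$ be one minus the most recent value in slot $j$, and call it the *deficit* of that slot. For a marker $i\le4$, equation (5) reads

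$$
v_i[\tau]=\varphi\Bigl(-K\sum_{j\le4,\,j\ne i}\bar v_j-\bar v_L+e_i[\tau]\Bigr). \tag{6}
$$

For $i\ge5$, it reads as (4) with $a_i$ replaced by

$$
-K(\bar v_1+\bar v_2+\bar v_3)+(a_i+1)v_1[\tau]-1. \tag{7}
$$

At all late times, (6) implies

$$
1-v_i[\tau]\ge\min\Bigl\{1,\ K\sum_{j\le4,\,j\ne i}\bar v_j+\bar v_L\Bigr\}. \tag{8}
$$

Indeed, (8) holds for both functions when $e_i[\tau]=0$. For $\varphi_0$, it also holds when $|e_i[\tau]|<1$ and the deficits are binary.

Suppose that a marker or the guard has a positive deficit at a late time. By (8), so does the next marker. Since $K\ge2$, the deficit then at least doubles from each marker to the next until it equals $1$, where it stays. Once all markers vanish, the arguments of the other units are at most $-3K-1+C<-1$, and the trajectory dies.

Hence the markers and the guard eventually equal $1$. Then (7) equals $a_i$, and a shift of $\tau$ gives an immortal run. The markers give $u=1$ infinitely often, while $u=0$ at multiples of $T$. This proves (a).

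**Step 6: proof of (b).** For negative times, prescribe $u[\tau T+7^i]=v_i[\tau]$ for $i\ge5$, and $u[-T+7^i]=1$ for $i\le4$. Set all other values at negative times to zero. From the state produced by this finite input, (5) holds with these past values and $e=0$. In particular, (S1) holds for all spikes $t\ge0$.

By induction, every spike lies in $S$. Indeed, its three supporters lie in $S$, and it is compatible with them because supporting lags lie in $S-S$. Lemma 1 then applies.

Thus (6)–(8) hold from $\tau=0$ with $e_i=0$. As long as the guard equals $1$, the markers equal $1$ and the loop reproduces the run. If the guard ever has a positive deficit, the trajectory dies as in Step 5. ∎

## Appendix B: Two Guarded Circuits

**Lemma 3.** *Given a FRACTRAN program $r_1,\dots,r_J$ and a rational $\rho\in(0,\frac12]$, one can construct a guarded circuit for $\varphi_0$ with the following properties. The number $L$ does not depend on $\rho$, and $\chi$ has $2J+1$ roots, all of modulus at most $\rho$.*

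*(a) Every immortal run eventually splits into consecutive rounds of lengths $4N_1,4N_2,\dots$, where $N_1,N_2,\dots$ is an infinite computation of the program.*

*(b) For each $N$, one can compute the binary past of an exact run that is immortal if and only if the program does not halt from $N$.*

*Proof.* **Timers.** Let $E$ and $Q$ be the products of the numerators and of the denominators of the $r_j$. Define the rationals

$$
\lambda=\rho^E,\qquad \nu_j=\rho^{E/r_j},\qquad \mu_j=\lambda\nu_j,
$$

so that $\nu_j^{r_j}=\lambda$ and $\nu_j\le\frac12$. Put $\chi(\xi)=(\xi-\lambda)\prod_j(\xi^2+\mu_j^2)$.

The first $2J$ units are *timers*, indexed by $(a,j)$ with $a\in\{0,1\}$. Timer $(a,j)$ outputs $\varphi_0(z[\tau])$, where

$$
z[\tau]=\nu_j^2\sum_{k\ge1}\mu_j^k\cos\frac{\pi k}{2}\,\mathrm{fast}_{a,j}[\tau-k]-\sum_{k\ge1}\lambda^k\,\mathrm{slow}_a[\tau-k]+e[\tau]. \tag{9}
$$

Here $e$ is the timer's transient, and $\mathrm{fast}_{a,j}$ and $\mathrm{slow}_a$ are outputs of the following finite automaton.

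**Controller.** The automaton works in rounds. It stores an active timer $(a,j)$, the recent outputs of that timer, and the time elapsed in the round modulo $4Q$. After every fourth step of the round, it checks whether the last four outputs of the active timer were $0,0,0,1$. If they were, the round continues.

Otherwise the round ends, with some length $4N$. The automaton knows $N$ modulo $Q$, so it can find the first $j'$ for which $r_{j'}N$ is an integer. If there is none, it sets the guard to $0$. If there is one, it resets the elapsed time and starts a new round at this step, with active timer $(1-a,j')$. It also sets $\mathrm{fast}_{1-a,j'}=\mathrm{slow}_a=1$ for this step only. All other pulse outputs are $0$. The guard equals $1$, except in the halting case and on bit strings that encode no state.

The remaining units form a Boolean circuit for one transition of this automaton. They are listed in topological order, with the guard last, and they read the timers at time $\tau$ and the state bits at time $\tau-1$. Copy gates ensure that no unit reads itself. Each gate is a threshold unit whose argument has modulus at least $\frac12$ on binary inputs. In any run, the automaton therefore works correctly once the transients are smaller than $\frac12$.

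**Every round ends.** Suppose that an immortal run stays in one round forever. There are then only finitely many pulses, so the input (9) of the active timer is a transient. For large $\tau$,

$$
z[\tau]=c_0\lambda^\tau+\sum_i\mu_i^\tau\Bigl(c_i\cos\frac{\pi\tau}{2}+c_i'\sin\frac{\pi\tau}{2}\Bigr).
$$

If $c_0\ne0$, the output is eventually constant. If $c_0=0$, then on each parity class of $\tau$, the sequence eventually vanishes or eventually alternates in sign. Since $\varphi_0(0)=1$, any four consecutive late outputs then contain at least two ones. Neither case allows $0,0,0,1$ to repeat forever.

**Late rounds have the correct length.** In an immortal run, absorb into $e$ the effect of the finitely many pulses before some late round. All remaining pulses occur at starts of rounds, which are congruent modulo $4$. Since $\lambda$ is the dominant root of $\chi$, there is a constant $C'$ such that $|e[\tau]|\le C'\lambda^\tau$ for every timer.

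Consider a round that starts at $\tau_1$ with active timer $(a,j)$. Let the previous round start at $\tau_0=\tau_1-4N$, late enough that $C'\lambda^{\tau_0}\le\frac12$. During the round, the latest slow pulse in (9) is the one at $\tau_0$, and the latest fast pulse is the one at $\tau_1$.

Divide (9) by $\lambda^{\tau-\tau_0}$. The slow sum then lies in $[1,\frac{16}{15}]$, and the error lies in $[-\frac12,\frac12]$. If $4\nmid\tau-\tau_1$, the fast term is nonpositive, so the output is $0$. If $\tau=\tau_1+4k$ with $k\ge1$, the normalized fast term is a factor in $[1,\frac{16}{15}]$ times

$$
\frac{\nu_j^2\mu_j^{4k}}{\lambda^{4k+4N}}=\nu_j^{\,2+4(k-r_jN)}.
$$

For $k<r_jN$, this term is at least $4>\frac{16}{15}+\frac12$, so the output is $1$. For $k=r_jN$, it is at most $\frac4{15}<1-\frac12$, so the output is $0$. The round thus has length exactly $4r_jN$, which proves (a).

**Proof of (b).** If the program halts immediately from $N$, take the zero past. Otherwise, let $r_j$ be the first applicable fraction. Set $\mathrm{slow}_0[-1-4N]=1$. At time $-1$, prescribe the state and outputs of the start of a round with active timer $(0,j)$. Set all other past values to zero. The estimates above then apply to every round, with $e=0$, so the run follows the computation from $N$. ∎

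**Lemma 4.** *Given a Turing machine, one can construct a guarded circuit for $\varphi_1$, with $\chi=1$, that has the following properties. If the circuit has an immortal run, the machine has a nonhalting configuration. If the machine has a nonhalting configuration, the circuit has an exact immortal run.*

*Proof.* Let the tape symbols be $0,\dots,B-1$. The map $\mathrm{push}_a(r)=(2a+r)/(2B)$ sends $\mathbb I$ onto an interval $I_a\subset\mathbb I$, and these intervals are disjoint. Encode a half-tape $a_1a_2\cdots$ by $\sum_i2a_i(2B)^{-i}$, and encode the states by distinct rationals in $\mathbb I$. A configuration becomes a point of $\mathbb I^3$ that lists the state, the left half-tape, and the right half-tape starting at the head.

For each state and symbols $a,a'$ such that the machine does not halt on reading $a'$, form the box $D=\{\text{state}\}\times I_a\times I_{a'}$. These boxes are compact and disjoint. On $D$, a machine step is a rational affine map $\Psi_D:D\to\mathbb I^3$, composed of pushes and their inverses.

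A nonhalting configuration gives an orbit that stays in the boxes. For the converse, decode any $r\in\mathbb I$ as follows. If $r\in I_a$, output $a$ and continue with $\mathrm{push}_a^{-1}(r)$. If $r$ lies in no $I_a$, output zeros forever. Decoding commutes with pushes and their inverses, so an orbit that stays in the boxes decodes to a nonhalting computation.

Write $\langle z\rangle=\varphi_1(z-1)$ for clipping to $\mathbb I$. For $\boldsymbol\xi\in\mathbb I^3$, the $\ell_1$ distance to $D$ is a sum of six terms $\langle\pm(\boldsymbol\xi(i)-\text{const})\rangle$. Put

$$
\psi_D=\langle1-\kappa\operatorname{dist}_1(\boldsymbol\xi,D)\rangle,
$$

with a rational $\kappa$ large enough that these functions have disjoint supports. The circuit reads $\boldsymbol\xi=\boldsymbol\xi[\tau-1]$ from three of its units. With one unit for each clipping, it computes

$$
\boldsymbol\xi[\tau](i)=\Bigl\langle\sum_D\bigl\langle\langle\Psi_D(\boldsymbol\xi)(i)\rangle+\psi_D-1\bigr\rangle\Bigr\rangle,\qquad v_L[\tau]=\Bigl\langle\sum_D\psi_D\Bigr\rangle.
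$$

The guard equals $1$ exactly when $\boldsymbol\xi$ lies in some box $D$, and in that case $\boldsymbol\xi[\tau]=\Psi_D(\boldsymbol\xi)$. Since transients eventually vanish, an immortal run yields an orbit in the boxes. Conversely, such an orbit yields an exact immortal run when its first point is placed in $\boldsymbol\xi[-1]$ and $v_L[-1]=1$. ∎

## Appendix C: Proofs of Theorems 1 and 2

**Proof of Theorem 2.** For $\varphi_0$, take a FRACTRAN program. Lemma 3 determines $L$, and hence $T$, before $\rho$ is chosen. Choose $\rho=\gamma^T/(4J+2)$ and apply Lemma 2. Every trajectory of the resulting loop dies if and only if the program halts from every positive integer.

For $\varphi_1$, apply Lemmas 4 and 2 to a Turing machine. Every trajectory dies if and only if the machine halts from every configuration.

A trajectory that dies converges to $\mathbf 0$. Any other trajectory fails to converge, because $\mathbf w[t+1]-F\mathbf w[t]$ takes both values $\mathbf 0$ and $\mathbf g\ne\mathbf 0$ infinitely often. The origin is locally stable because $\theta>1$. Facts 1 and 2 complete the proof. ∎

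**Proof of Theorem 1.** Take one of the loops just constructed, with $\gamma=\alpha^3/2$. Choose a rational $\eta>0$ such that $\eta\|\mathbf g\|_\infty\le\frac12$ and $\eta\theta<1$. Set

$$
\Delta=\tfrac12\alpha^2(1-\alpha)\eta,\qquad\varepsilon=\tfrac12-\Delta\theta.
$$

Then $\varepsilon>0$ and $\varepsilon+\Delta<\frac12$.

The agents are $\mathrm v_1$, $\mathrm v_2$, and six groups $R_1^\pm,R_2^\pm,R_3^\pm$ of $d$ agents each. Define $W_1$ as follows.

- Agents $\mathrm v_1$ and $\mathrm v_2$ put weight $1$ on $\mathrm v_2$.
- For $k=2,3$, each agent of $R_k^\pm$ puts weight $1$ on its counterpart in $R_{k-1}^\pm$.
- The group $R_1^\pm$ puts the weights $\alpha^{-3}F^+$ on $R_3^\pm$, the weights $\alpha^{-3}F^-$ on $R_3^\mp$, and the weights $\eta\mathbf g^\pm$ on $\mathrm v_1$. Each of these rows sums to at most $1$, and its remaining weight goes to $\mathrm v_2$.

The matrices $W_2$ and $W_3$ differ from $W_1$ only in the row of $\mathrm v_1$. That row puts weight $1$ on the first agent of $R_1^+$ in $W_2$, and on the first agent of $R_1^-$ in $W_3$. For every $l$, set $\Lambda_{l,l}(1,1)=1$ and $\Lambda_{l,1}(i,i)=1$ for $i\ge2$. All other coupling entries are zero. This defines a system in $\mathcal C_\alpha$. From time $1$ on, every agent other than $\mathrm v_1$ holds the same opinion on all three topics.

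Put $u[t]=b(\mathbf x[t])/p$. Let $o[t]=\alpha^to[0]$ be the topic-1 opinion of $\mathrm v_2$. Let $\mathbf z_k$ be the vector of topic-1 opinions of $R_k^+$ minus that of $R_k^-$. Equation (1) gives

$$
\mathbf x_1[t+1](1)=o[t+1]+(1-\alpha)u[t], \tag{10}
$$

together with $\mathbf z_2[t+1]=\alpha\mathbf z_1[t]$, $\mathbf z_3[t+1]=\alpha\mathbf z_2[t]$, and

$$
\mathbf z_1[t+1]=\alpha^{-2}F\mathbf z_3[t]+\alpha\eta\,\mathbf g\,\bigl(\mathbf x_1[t](1)-o[t]\bigr).
$$

Define $\mathbf w[t]=\mathbf z_1[t-1]/(\alpha(1-\alpha)\eta)$. For $t\ge2$, these identities yield

$$
\begin{aligned}
\mathbf w[t+3]&=F\mathbf w[t]+\mathbf g\,u[t],\\
\beta(\mathbf x[t])&=\tfrac12-\tfrac12\bigl(\mathbf x_2[t](1)-\mathbf x_3[t](1)\bigr)=\tfrac12-\Delta\,\mathbf w[t](1).
\end{aligned} \tag{11}
$$

Hence $u[t]=\varphi(\mathbf w[t](1)-\theta)$. Each residue class of $t$ modulo $3$ thus carries a trajectory of the loop.

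If all three trajectories die, then eventually $\mathbf x[t+1]=\alpha W\mathbf x[t]$, and $\mathbf x[t]\to\mathbf 0$. Otherwise $u$ equals each of $0$ and $1$ infinitely often, and (10) gives the oscillation stated in the theorem.

It remains to realize the loop states of Lemma 2(b). Let $u_1,\dots,u_k\in\mathbb I$ be an input sequence from that lemma, leading to the state $\mathbf w^*$. Start (1) at $\mathbf x=\mathbf 0$. Through time $3k+2$, replace the source weight by $pu_j$ at time $3j$, for $1\le j\le k$, and by zero at all other times.

The state $\mathbf x[3k+3]$ lies in the cube, and it is rational if the inputs are. The identities (11) also hold under these prescribed weights, so $\mathbf w[3k+3]=\mathbf w^*$ and $\mathbf w[3k+4]=\mathbf w[3k+5]=\mathbf 0$. The trajectory of (1) from $\mathbf x[3k+3]$ therefore converges exactly when the corresponding exact run is not immortal.

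Consequently, the opinion system is globally convergent if and only if the program halts from every positive integer, or, in the saturated case, the machine halts from every configuration. Facts 1 and 2 give the two claims. ∎

## Appendix D: Proof of Theorem 3

Put $\mathbf d=\alpha_1(1)p(1-\mathbf s_1(1))\mathbf e_1\ge\mathbf 0$. If $\mathbf d=\mathbf 0$, then (1) is an affine contraction and is globally convergent. Assume $\mathbf d\ne\mathbf 0$.

Since $\mathbf y=\mathbf 1$, we have $\beta(\mathbf x)=1-\mathbf c^\top H\mathbf x$, so the update preserves the entrywise order. If the source weight is frozen at $pu$, with $u\in\mathbb I$, every trajectory converges to

$$
\mathbf x^u=(I-AW)^{-1}\bigl((I-A)\mathbf s+u\mathbf d\bigr)\in\mathbb I^{nq}.
$$

*Saturated affine rule.* The trajectories from $\mathbf 0$ and $\mathbf 1$ are monotone and enclose all others. By continuity, their limits are fixed points. Global convergence therefore holds exactly when the fixed point is unique, that is, when $u=\varphi_1((\varepsilon-\beta(\mathbf x^u))/\Delta)$ has one solution in $\mathbb I$. This scalar equation has at most three affine pieces.

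*Bounded-confidence rule.* Every trajectory satisfies $\limsup_t\mathbf x[t]\le\mathbf x^1$. If $\beta(\mathbf x^1)>\varepsilon$, the source weight eventually vanishes, and all trajectories converge to the fixed point $\mathbf x^0$.

Otherwise $\mathbf x^1$ is a fixed point. The trajectory from $\mathbf 0$ is nondecreasing and lies below all others. If it ever activates the link, then all trajectories keep the link active from that time on and converge to $\mathbf x^1$. If it never does, it converges to $\mathbf x^0\ne\mathbf x^1$.

Until activation, this trajectory equals $\mathbf x^0-(AW)^t\mathbf x^0$. It therefore activates the link exactly when

$$
\beta(\mathbf x^0)<\varepsilon,\qquad\text{or}\qquad\beta(\mathbf x^0)=\varepsilon\ \text{ and }\ \mathbf c^\top H(AW)^t\mathbf x^0=0\ \text{ for some }t.
$$

Since $AW\mathbf x^0\le\mathbf x^0$, the supports of the vectors $(AW)^t\mathbf x^0$ are nested. Each support determines the next, so they are constant from $t=nq$ on, and it suffices to test that value of $t$. All of these tests require only polynomial-time rational linear algebra. ∎
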